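# NONPARAMETRIC DENSITY ESTIMATION ON THE CUBE: THE PRICE OF THE BOUNDARY IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the multivariate boundary problem no density estimator can remove. We consider densities on $[0,1]^d$ that are bounded by a fixed constant $M\ge2$ and satisfy $\sum_j\int(\partial^2f/\partial x_j^2)^2\le L^2$, with $L\ge1$, and compare them with periodic densities of the same smoothness. We obtain both minimax mean integrated squared errors, up to constants that depend only on $M$. For $\log n\ge d$ they have the same order. For $\log n\le d$ the orders are $\min(1,L^2d/k^2)$ and $\min(1,L^2/k)$ respectively, where $k=\log n/\log(ed/\log n)$. For fixed $L$ and a fixed small error, the boundary thus raises the required sample size from a polynomial in $d$ to $\exp\{\Theta(\sqrt d\log d)\}$. For fixed $L$ we also find exact constants. The risk is equivalent to $L^2d/(144k^2)$ when $\sqrt d\ll k\ll d$, and it is given by an entropy problem when $\log n$ is proportional to $d$. For derivatives of order $m\ge3$ and $\log n\le d$, the boundary costs a factor $(d/k)^{2m-3}$, provided the resulting rate is at most $1/\log d$. A polynomial kernel with a cross-validated degree attains these orders. Product kernels with nonrandom bandwidths need exponentially many observations.

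*Key words and phrases.* Multivariate boundary bias, minimax risk, curse of dimensionality, exact constants, product kernels, least squares cross-validation.

## 1 Introduction

A standard kernel estimator is biased near the edge of a bounded support. In one dimension the remedies include reflection (Schuster, 1985), boundary kernels (Jones, 1993), and the beta and gamma kernels of Chen (1999, 2000). Müller and Stadtmüller (1999) construct multivariate boundary kernels, and Bouezmarni and Rombouts (2007) propose products of gamma, beta and local linear kernels. The latter authors start from the observation that the boundary region takes up more of the support as the dimension grows, so that the problem gets worse.

This observation concerns particular estimators. Whether the estimation problem itself gets worse is a different question, and rates for fixed $d$ do not answer it. Bertin, El Kolei, and Klutchnikoff (2019) show that the usual rates can be attained adaptively on the cube. Bertin, Genest, Klutchnikoff, and Ouimet (2023) and Ouimet (2026) study when asymmetric kernels attain them, and Bertin and Klutchnikoff (2026) find slower pointwise rates on domains with cusps. None of these results tracks the dependence on $d$.

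McDonald (2017) lets the dimension grow for densities on $\mathbb R^d$. Shrotriya and Neykov (2022) reduce the minimax risk of convex classes of bounded densities to a local metric entropy, which then has to be computed. In approximation theory, Kühn, Mayer, and Ullrich (2016) obtain the approximation numbers of periodic Sobolev classes uniformly in $d$. The periodic rates below are their statistical counterparts.

Without periodicity there is an obstacle. The second derivatives in the leading bias of a product kernel are the pure ones, $\partial^2f/\partial x_j^2$. They vanish on the multilinear functions, which form a space of dimension $2^d$. Werschulz and Woźniakowski (2009) show that null spaces of this kind cause a curse of dimensionality in a related Hilbert space problem.

This paper finds the minimax risk on the cube as a function of both $n$ and $d$. For densities bounded by a fixed constant, with $\sum_j\int(\partial^2f/\partial x_j^2)^2\le1$, the orders are as follows. Here $k=\log n/\log(ed/\log n)$.

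| | $\log n\le d$ | $\log n\ge d$ |
|---|---|---|
| Minimax risk, periodic densities | $\min(1,1/k)$ | $d^{-1}n^{-4/(d+4)}$ |
| Minimax risk, no boundary condition | $\min(1,d/k^2)$ | $d^{-1}n^{-4/(d+4)}$ |
| Lower bound for nonrandom product kernels | $1$ | $n^{-4/(d+4)}$ |

The boundary therefore has an intrinsic cost, which can be a factor of order $\sqrt d$. However, consistent estimation starts far below $2^d$ observations, because a bounded function can use only a small part of the null space. We also treat higher derivatives and obtain exact constants in two asymptotic regimes. If the mixed second derivatives are controlled as well, the cost of the boundary is bounded.

The upper bounds rest on an approximation inequality for bounded functions. Its proof uses the decomposition of Efron and Stein (1981) and the associated noise operator; see O'Donnell (2014). The lower bounds apply the van Trees inequality (Gill and Levit, 1995) to truncated Gaussian fields. Bizeul and Klartag (2025) use low-degree estimators and truncated random polynomials in a similar way for Lipschitz functions. Our hardest fields are built from the filter polynomials of Butterworth (1930). The duality behind one of the exact constants is that of density functional theory (Mermin, 1965; Lieb, 1983).

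Section 2 defines the classes and the estimator. The rates and exact constants are stated in Section 3, and Section 4 selects the smoothing parameter from the data. Section 5 examines product kernels and other smoothness conditions. Section 6 summarizes what remains open. All proofs are collected in the Appendix.

## 2 Nonparametric estimator

We observe independent vectors $X_1,\dots,X_n$ with density $f$ on $[0,1]^d$. Write $\|\cdot\|$ for the $L^2$ norm and $\partial_j$ for the weak derivative in $x_j$. Define
$$|f|_m^2=\sum_{j=1}^d\|\partial_j^mf\|^2,\qquad \mathcal F_m=\{\text{densities } f:\ f\le M,\ |f|_m\le L\}.$$
No condition is imposed at the boundary. The subclass $\mathcal F_m^{per}$ consists of the members whose periodic extension has locally square integrable derivatives $\partial_j^m$. It represents the same problem without a boundary. For any class $\mathcal F$, the minimax mean integrated squared error (MISE) is
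$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$
where the infimum is over all estimators.

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For a multi-index $\nu$, put $e_\nu(x)=\prod_je_{\nu_j}(x_j)$ and $|\nu|=\sum_j\nu_j$. For an integer $K\ge1$ we use
$$\hat f_K(x)=\frac1n\sum_{i=1}^n\sum_{|\nu|<K}e_\nu(x)e_\nu(X_i).\tag{1}$$
Like the beta kernel estimator, it puts no weight outside the support and is unbiased at the uniform density. It can be negative, which is corrected in Section 4. The ratio $d/K$ acts as a bandwidth.

The kernel in (1) is not a product kernel. It is the sum of the first $K$ coefficients of the power series $\prod_j\sum_le_l(x_j)e_l(X_{ij})t^l$, so one evaluation takes $O(dK^2)$ operations.

The mean of $\hat f_K$ is the projection $\Pi_Kf$ on the polynomials of total degree less than $K$. This space has dimension $D_K=\binom{d+K-1}{d}$. For $f\le M$,
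$$E\|\hat f_K-f\|^2\le\|f-\Pi_Kf\|^2+MD_K/n.\tag{2}$$

## 3 Convergence properties

The following conditions hold throughout.

**Assumptions on the parameters**

A1. $m\ge2$ is an integer, $M\ge2$ and $L\ge1$.

A2. $n\ge3$ and $d\ge1$.

Positive constants $c$, $C$, and those implicit in $\asymp$, depend only on $m$ and $M$. When $\log n\le d$ we put
$$k=\frac{\log n}{\log(ed/\log n)}.$$
For $k\ge1$, this is the order of the largest degree whose polynomial space has dimension at most $n$. We begin with the bias.

**Theorem 1. Bias of $\hat f_K$**

*Let $f$ be a bounded function with $|f|_m<\infty$. With a constant $C$ that depends only on $m$,*
$$\|f-\Pi_Kf\|^2\le C\,\frac{\|f\|_\infty^2+|f|_m^2}{d}\,\min\Big\{\Big(\frac dK\Big)^{2m-2},\Big(\frac dK\Big)^{2m}\Big\}.$$
*In the periodic case, $\|f-\Pi_Kf\|^2\le Cd^{-1}|f|_m^2\min\{d/K,(d/K)^{2m}\}$.* ■

For $m=2$, a degree of order $\sqrt d$ is enough for a fixed accuracy. The supremum norm cannot be replaced by $\|f\|$, as $f=\prod_je_1(x_j)$ shows. The next theorem gives matching lower bounds for all estimators.

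**Theorem 2. Minimax mean integrated squared error**

*(i) If $\log n\ge d$, then*
$$R_n(\mathcal F_m)\asymp R_n(\mathcal F_m^{per})\asymp\min\big\{1,\ d^{-1}L^{\frac{2d}{2m+d}}n^{-\frac{2m}{2m+d}}\big\}.$$

*(ii) If $\log n\le d$, then $R_n(\mathcal F_m^{per})\asymp\min\{1,L^2/k\}$ and*
$$c\min\Big\{\frac1{1+(m-2)\log d},\ r_n\Big\}\le R_n(\mathcal F_m)\le C\min\{1,r_n\},\qquad r_n=\frac{L^2}{k}\Big(\frac dk\Big)^{2m-3}.$$

*Each upper bound is attained by $\hat f_K$ for a suitable $K$.* ■

For $m=2$ the bounds match for all $n$, $d$ and $L$. For $m\ge3$ they match in (i), and in (ii) whenever $r_n\le1/\log d$. Otherwise they differ by at most a factor of order $\log d$. In (ii), where the bounds match and $r_n\le1$, the boundary multiplies the risk by a factor of order
$$\Big(\frac{d}{\log n}\log\frac{ed}{\log n}\Big)^{2m-3}.$$

**Corollary 1. Required sample size**

*Let $N(\mathcal F,\epsilon)$ be the smallest $n\ge3$ with $R_n(\mathcal F)\le\epsilon^2$. There is $\epsilon_0>0$, depending only on $M$, such that for $\epsilon\le\epsilon_0$ and $d\ge(L/\epsilon)^4$,*
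$$\log N(\mathcal F_2^{per},\epsilon)\asymp(L/\epsilon)^2\log d,\qquad \log N(\mathcal F_2,\epsilon)\asymp(L/\epsilon)\sqrt d\,\log d.$$ ■

**Remark 1.** The bound $f\le M$ is what prevents an exponential sample size. Let $a=(3/4)^{d/2}$ and $f_1=1-a+a\prod_j2x_j$. Then $|f_1|_m=0$ and $1/4\le\|f_1-1\|^2\le1$. Samples from $f_1$ and from the uniform density are within total variation distance $na$. So if $f\le M$ is replaced by $\|f\|\le M$, the two-point bound gives a risk of at least $1/32$ for all $n\le(4/3)^{d/2}/2$. ■

We now turn to exact constants. For a smooth curve $\Phi:[0,1]\to\mathbb R^p$ with $\int|\Phi|^2=1$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\int\Phi\Phi^\top$. Define its entropy by $H(\Phi)=-\sum_i\lambda_i\log\lambda_i$, and put
$$\mathcal E_m(\alpha)=\inf\Big\{\int_0^1|\Phi^{(m)}|^2:\ p\ge1,\ |\Phi(x)|=1\text{ for all }x,\ H(\Phi)\ge\alpha\Big\}.\tag{3}$$
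Let $\mathcal E_m^{per}(\alpha)$ be the same infimum over smooth periodic curves.

**Theorem 3. Exact constants**

*Fix $m$, $M$ and $L$, and let $n,d\to\infty$.*

*(i) If $(\log n)/d\to\alpha\in(0,\infty)$, then $\mathcal E_m(\alpha)$ and $\mathcal E_m^{per}(\alpha)$ are positive and finite, and*
$$R_n(\mathcal F_m)\sim\frac{L^2}{d\,\mathcal E_m(\alpha)},\qquad R_n(\mathcal F_m^{per})\sim\frac{L^2}{d\,\mathcal E_m^{per}(\alpha)}.$$

*(ii) If $(\log n)/d\to0$ and $k/\sqrt d\to\infty$, then*
$$R_n(\mathcal F_2)\sim\frac{L^2d}{144\,k^2}.$$ ■

The limits do not depend on $M$. Boundedness enters through the pointwise constraint $|\Phi(x)|=1$, which prevents the hardest perturbations from concentrating near the boundary. The constants are attained by projection estimators constructed in the proof. We do not claim that $\hat f_K$ attains them.

## 4 Bandwidth selection

The best degree depends on the unknown smoothness. We select it by a split-sample form of least squares cross-validation; see Wegkamp (1999) for this approach with ordinary kernels. Compute (1) from the first $n_1=\lfloor n/2\rfloor$ observations, and let $\tilde f_K$ be the result truncated to $[0,\log n]$. Let $\hat K$ minimize
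$$LSCV_K=\int\tilde f_K^2-\frac2{n-n_1}\sum_{i>n_1}\tilde f_K(X_i)$$
over all $K$ with $D_K\le n$.

**Theorem 4. Adaptation**

*The estimator $\tilde f_{\hat K}$ satisfies all the upper bounds of Theorem 2, with constants that depend only on $m$ and $M$.* ■

This estimator is nonnegative. It uses no knowledge of $m$, $M$, $L$ or periodicity.

## 5 Product kernels and other smoothness conditions

The first proposition covers beta, gamma and local linear product kernels with any nonrandom bandwidths.

**Proposition 1. MISE of product kernels**

*Let $\hat f(x)=n^{-1}\sum_i\prod_jW_j(x_j,X_{ij})$, where the $W_j$ are nonrandom and square integrable on $[0,1]^2$. Then*
$$\sup_{f\in\mathcal F_m^{per}}E\|\hat f-f\|^2\ge c\min\big\{1,\ L^{\frac{2d}{2m+d}}n^{-\frac{2m}{2m+d}}\big\}.$$ ■

For large $n$ this is of order $d$ times the minimax risk, and for $\log n\le d$ it is a positive constant. Take $m=2$, a fixed $L$, and $\sqrt d\log d\ll\log n\le d$. Then $\tilde f_{\hat K}$ is uniformly consistent on $\mathcal F_2$, and no such product kernel is.

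The cost of the boundary depends on which derivatives are controlled. Let $\mathcal G$ be the class of densities with $f\le M$ and $\sum_{i,j}\|\partial_i\partial_jf\|^2\le L^2$. Let $\mathcal G^{per}$ be its periodic subclass.

**Proposition 2. MISE when the whole Hessian is controlled**

*Both $R_n(\mathcal G)$ and $R_n(\mathcal G^{per})$ have order $\min\{1,L^2/k^2\}$ if $\log n\le d$, and order $\min\{1,d^{-2}L^{2d/(d+4)}n^{-4/(d+4)}\}$ if $\log n\ge d$.* ■

By contrast, bounding the pure derivatives at every point does not remove the cost. Let $\mathcal H\subset\mathcal F_2$ consist of the smooth densities with $f\le M$ and $\|\partial_j^2f\|_\infty\le L/\sqrt d$ for all $j$.

**Proposition 3. MISE for uniformly bounded derivatives**

*If $\log(2n)\le d/8$, then $R_n(\mathcal H)\ge c\min\{1,L^2d/(\log n)^2\}$.* ■

This is within a factor of order $\log^2(ed/\log n)$ of the upper bound in Theorem 2. A small risk on $\mathcal H$ thus requires at least $\exp(c\sqrt d)$ observations. For fixed $L$, polynomially many suffice for its periodic members.

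## 6 Conclusion

For bounded densities on the cube with smoothness measured along the axes, part of the boundary problem is intrinsic. It changes the risk by a bounded factor when $\log n\ge d$. For second derivatives and a fixed small error, it turns a polynomial sample size into $\exp\{\Theta(\sqrt d\log d)\}$.

Two logarithmic gaps remain. One is for $m\ge3$ when $r_n>1/\log d$, and the other is for the class $\mathcal H$. We have not treated the orthant, point masses, or the behavior of the estimator in simulations.

## Appendix

We write $\mathrm{Var}(u)=\|u-\int u\|^2$, and $u_i$ or $f_\nu$ for Legendre coefficients. If $|f|_m<\infty$, almost every section of $f$ parallel to an axis lies in the Sobolev space $W^m=W^{m,2}(0,1)$. Univariate inequalities can therefore be applied to sections and integrated. The classical identity
$$\sum_{i\ge m}\frac{(i+m)!}{(i-m)!}u_i^2=\int_0^1\{x(1-x)\}^m(u^{(m)})^2$$
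gives
$$\sum_{i\ge m}i^{2m}u_i^2\le C\|u^{(m)}\|^2,\qquad u\in W^m.\tag{4}$$

### Proof of Theorem 1

Constants in this proof depend only on $m$.

**Lemma 1.** *For each $\theta\in(0,1]$ there is a polynomial $q$, with $\int_0^1q=0$ and $|q|\le C$ on $[0,1]$, such that for all $u\in W^m$,*
$$\theta^{2m-4}\mathrm{Var}(u)\le\int_0^1qu^2+C\theta^{2m-2}\|u\|^2+C\|u\|\|u^{(m)}\|.$$

*Proof.* On the polynomials of degree at most $2m-2$, consider the functional
$$v\mapsto\theta^{2m-2}\Big\{\int_0^1v(x/\theta)dx-v(0)\Big\}.$$
It vanishes on constants, and its value at each monomial lies in $[0,1]$. It therefore equals $\int_0^1q_0v$ for a polynomial $q_0$ with integral zero and $|q_0|\le C$.

Let $p=\sum_{i<m}a_ix^i$. By equivalence of norms in finite dimension, $p(0)^2\le C\|p\|^2$ and
$$\int_0^1p(x/\theta)^2dx\ge c\sum_ia_i^2\theta^{-2i}\ge c_0\theta^{-2}\mathrm{Var}(p).$$
Taking $v=p^2$ and $q=q_0/c_0$ proves the lemma for $u=p$.

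For general $u$, let $p$ be its projection on the polynomials of degree less than $m$. Then $\|p\|\le\|u\|$, and $\|u-p\|\le\min\{\|u\|,C\|u^{(m)}\|\}$ by (4). Hence both $\mathrm{Var}(u)-\mathrm{Var}(p)=\|u-p\|^2$ and $|\int q(u^2-p^2)|$ are at most $C\|u\|\|u^{(m)}\|$. ■

Let $s(\nu)$ be the number of nonzero entries of $\nu$, and put $B(f)=\|f\|_\infty+|f|_m$.

**Lemma 2.** *For every $a>0$,*
$$\sum_{s(\nu)\ge a}f_\nu^2\le CB(f)^2d^{2m-3}a^{-(2m-2)}.$$

*Proof.* For a nonconstant $g$ with $B(g)<\infty$, let
$$\sigma=\sigma(g)=\|g\|^{-2}\sum_\nu s(\nu)g_\nu^2\in(0,d].$$
The variances of the sections of $g$, integrated and summed over the $d$ directions, add up to $\sigma\|g\|^2$. Lemma 1 gives, for some $C_1\ge1$,
$$\theta^{2m-4}\sigma\|g\|^2\le\int g^2\sum_jq(x_j)+C_1d\theta^{2m-2}\|g\|^2+C\sqrt d\,\|g\||g|_m.$$
The functions $q(x_j)$ are orthogonal, so the first term on the right is at most $C\sqrt d\,\|g\|_\infty\|g\|$. Choose $\theta^2=\sigma/(2C_1d)$. The second term is then half of the left side, and we obtain
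$$\sigma(g)^{m-1}\|g\|\le Cd^{m-3/2}B(g).\tag{5}$$

We may assume that $f$ is nonconstant. Let $T_tf=\sum_\nu e^{-ts(\nu)}f_\nu e_\nu$. This is the average of the functions obtained by integrating out each variable independently with probability $1-e^{-t}$. Integrating out a variable increases neither $\|\cdot\|_\infty$ nor $|\cdot|_m$. Hence $g_t=(1-T_t)^mf$ satisfies $B(g_t)\le2^mB(f)$.

Since $s(\nu)\le d$, the function
$$F(t)=t^{-(2m-2)}\|g_t\|^2=t^{-(2m-2)}\sum_\nu(1-e^{-ts(\nu)})^{2m}f_\nu^2$$
tends to zero as $t\to0$ and as $t\to\infty$. Let $t$ be a maximizer. The equation $F'(t)=0$ and the inequality $y/(e^y-1)\ge1-y/2$ give
$$(2m-2)\|g_t\|^2=2m\sum_{\nu\ne0}\frac{ts(\nu)}{e^{ts(\nu)}-1}(g_t)_\nu^2\ge2m\Big(1-\frac{t\sigma(g_t)}2\Big)\|g_t\|^2.$$
Thus $1/t\le m\sigma(g_t)/2$, and (5) yields $\max F\le Cd^{2m-3}B(f)^2$. Finally,
$$F(1/a)\ge a^{2m-2}(1-e^{-1})^{2m}\sum_{s(\nu)\ge a}f_\nu^2.$$ ■

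If $|\nu|\ge K$, then either $s(\nu)\ge K/(2m)$ or $\sum_{j:\nu_j\ge m}\nu_j\ge K/2$. In the second case,
$$\sum_{j:\nu_j\ge m}\nu_j^{2m}\ge\max\{K/2,\ d(K/2d)^{2m}\}.$$
By (4), these indices contribute at most $Cd^{-1}|f|_m^2\min\{d/K,(d/K)^{2m}\}$ to $\|f-\Pi_Kf\|^2$.

The first case occurs only if $K\le2md$. Lemma 2 bounds its contribution by $CB(f)^2d^{-1}(d/K)^{2m-2}$, which proves the first assertion. For periodic $f$, Wirtinger's inequality gives $\sum_\nu s(\nu)f_\nu^2\le|f|_m^2$. The first case then contributes at most $2m|f|_m^2/K$, which proves the second assertion. ■

### A general lower bound

The next lemma is a form of the van Trees inequality.

**Lemma 3.** *Let $\xi$ be a standard Gaussian vector. Let $u_\xi(x)$ be continuously differentiable in $\xi$, with bounded derivatives $\dot u_i=\partial u_\xi/\partial\xi_i$ and $|u_\xi|\le1/4$. Given $\xi$, draw the sample from $f_\xi=1+u_\xi-\int u_\xi$. Suppose that, for an index set $I$,*
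$$n\Big\|\sum_{i\in I}a_i\dot u_i\Big\|^2\le\omega\sum_{i\in I}a_i^2\quad\text{for all }a\text{ and }\xi.$$
*If $\sum_{i\in I}\|h_i\|^2\le1$, then every estimator satisfies*
$$E\|\hat f-f_\xi\|^2\ge\frac1{1+2\omega}\Big(\sum_{i\in I}E\big\langle\dot u_i,\,h_i-\textstyle\int h_i\big\rangle\Big)^2.$$

*Proof.* Assume that the left side is finite. For $i\in I$, let $S_i=-\xi_i+\sum_l\partial\log f_\xi(X_l)/\partial\xi_i$. Since $f_\xi\ge1/2$, the covariance matrix of these scores is at most $1+2\omega$ times the identity. Hence $E\|\sum_IS_ih_i\|^2\le1+2\omega$. Integration by parts in $\xi_i$ gives
$$E\big[S_i\langle\hat f-f_\xi,h_i\rangle\big]=E\big\langle\dot u_i,h_i-\textstyle\int h_i\big\rangle.$$
Sum over $I$ and apply the Cauchy–Schwarz inequality. ■

Let $\Phi$ be a smooth curve in the unit sphere of $\mathbb R^p$. After a rotation, its coordinates are orthogonal in $L^2(0,1)$, with squared norms $\lambda_1,\dots,\lambda_p$. For $i\in\{1,\dots,p\}^d$, put
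$$h_i(x)=\prod_j\Phi_{i_j}(x_j),\qquad G=\sum_i\xi_ih_i.$$
The $h_i$ are orthogonal and $\sum_ih_i^2=1$. So each $G(x)$ has the law of a standard normal variable $Z$.

Fix a smooth function $\psi$ with $\psi(t)=t$ for $|t|\le1/8$, $|\psi|\le1/4$, $0\le\psi'\le1$, and $\psi'$ compactly supported. For $0<\varepsilon\le1$ take $u_\xi=\psi(\varepsilon G)$. Then $1/2\le f_\xi\le3/2$, and $f_\xi$ is periodic if $\Phi$ is.

**Lemma 4.** *For an index set $I$, let $v=\sum_I\mathrm{Var}(h_i)$ and $\omega=n\varepsilon^2\max_I\|h_i\|^2$. For each class $\mathcal F$ considered above,*
$$R_n(\mathcal F)\ge\varepsilon^2\Big\{\frac{v^2P(8\varepsilon|Z|\le1)^2}{1+2\omega}-14P(f_\xi\notin\mathcal F)^{1/2}\Big\}.$$

*Proof.* We have $\dot u_i=\varepsilon\psi'(\varepsilon G)h_i$. The mean $E\psi'(\varepsilon G(x))$ does not depend on $x$ and is at least $P(8\varepsilon|Z|\le1)$. By Lemma 3, the Bayes risk is at least $\varepsilon^2$ times the first term in braces.

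Given an estimator, project it on the $L^2$ ball with center $1$ and radius $b\varepsilon$. We have $\|f_\xi-1\|\le\varepsilon\|G\|$. So on the event $\{f_\xi\in\mathcal F,\ \|G\|\le b\}$ the projection does not increase the loss. Elsewhere the loss is at most $\varepsilon^2(b+\|G\|)^2$. Since $E\|G\|^4\le3$, the Bayes risk is at most
$$R_n(\mathcal F)+\varepsilon^2\{4b^2P(f_\xi\notin\mathcal F)+12/b^2\}.$$
It remains to optimize over $b$. ■

Let $\beta_a=\sup|\Phi^{(a)}|$. The variable $\partial_j^aG(x)$ is centered Gaussian with standard deviation at most $\beta_a$. The derivatives of $\psi$ of order two or more vanish on $[-1/8,1/8]$. The chain rule and Hölder's inequality therefore give
$$|f_\xi|_m\le\varepsilon|G|_m+\Delta,\qquad E|G|_m^2=d\int|\Phi^{(m)}|^2,\qquad E\Delta^2\le Cd\varepsilon^2e^{-c/\varepsilon^2}\max\prod_l\beta_{a_l}^2.\tag{6}$$
The maximum is over the decompositions of $m$ into at least two positive integers $a_l$. For $i\ne j$, the standard deviation of $\partial_i\partial_jG(x)$ is at most $\beta_1^2$. In the same way,
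$$E\sum_{i,j}\|\partial_i\partial_jf_\xi\|^2\le C\varepsilon^2(d\beta_2^2+d^2\beta_1^4).\tag{7}$$

We call the squared seminorm that defines a class its roughness. Lemma 4 and Markov's inequality give the following criterion.

(LB) *If $v\ge1/4$, $\omega\le1$, and the expected roughness is at most a sufficiently small absolute constant times $L^2$, then $R_n(\mathcal F)\ge c\varepsilon^2$.* For a periodic class, $\Phi$ must be periodic.

### Proof of Theorem 2 and Proposition 2

*Bias on $\mathcal G$.* Let $w(x)=x(1-x)$, so that $-(we_l')'=l(l+1)e_l$. Integration by parts in $x_i$ and $x_j$, followed by Bessel's inequality with weight $w(x_i)w(x_j)$, gives $\sum_\nu\nu_i^2\nu_j^2f_\nu^2\le\|\partial_i\partial_jf\|^2$ for $i\ne j$. For $|\nu|\ge K\ge2$,
$$2\Big(\sum_{i\ne j}\nu_i^2\nu_j^2+\sum_{j:\nu_j\ge2}\nu_j^4\Big)\ge\Big(\sum_j\nu_j^2\Big)^2\ge\max\{K,K^2/d\}^2.$$
Together with (4) and Theorem 1, this shows that on every class, for $K\ge2$,
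$$\|f-\Pi_Kf\|^2\le CA\min\{(d/K)^\gamma,(d/K)^{2m}\},\tag{8}$$
with the following parameters.

| Class | $A$ | $\gamma$ |
|---|---|---|
| $\mathcal F_m$ | $L^2/d$ | $2m-2$ |
| $\mathcal F_m^{per}$ | $L^2/d$ | $1$ |
| $\mathcal G$, $\mathcal G^{per}$ (with $m=2$) | $L^2/d^2$ | $2$ |

Put $J=(nA)^{1/(2m+d)}$ and $\rho=AJ^{-2m}=J^d/n$. Since $d^{1/(2m+d)}$ is bounded, the claimed order for $\log n\ge d$ is $\min\{1,\rho\}$. In that case $J\ge1$. For $\log n\le d$, the claimed upper bound is $C\min\{1,A(d/k)^\gamma\}$.

*Upper bounds.* The estimator $\hat f_1=1$ has risk at most $M$. Extend the definition of $k$ by setting $k=d$ for $\log n>d$. We first attain the bound $CA(d/k)^\gamma$ for every $n$. This quantity is at least $C\min\{k^{-1},k^{-2}\}$, so we may assume $k\ge8$.

Take $K=\lfloor k/8\rfloor+1$ and let $z=\max\{e,ed/\log n\}$. Then $ed/k=z\log z$ and
$$\log D_K\le(K-1)\log\frac{2ed}{K-1}\le\frac k8\log(16z\log z)\le\frac k2\log z\le\frac12\log n.$$
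Since $k\le\log n$, the variance term in (2) is at most $Mn^{-1/2}\le Ck^{-2}$. The bound follows from (8).

Now let $\log n\ge d$. If $J<2e$, the bound just proved is $CA\le C'\rho$. If $J\ge2e$, take $K=\lfloor dJ/(2e)\rfloor+1$. Then $D_K\le(e+J/2)^d\le J^d$, and both terms in (2) are at most $C\rho$.

*Lower bounds for $\log n\ge d$.* Let $J_1=\lceil J\rceil$ and
$$\Phi(x)=J_1^{-1/2}(\cos2\pi lx,\ \sin2\pi lx)_{1\le l\le J_1}.$$
Let $I$ contain all indices. Then $v=1$, $\omega\le n\varepsilon^2J^{-d}=\varepsilon^2/\rho$, and $\beta_a\le CJ^a$. By (6) or (7), the expected roughness is at most $C\varepsilon^2L^2/\rho$. So (LB) applies to all four classes with $\varepsilon^2=c\min\{1,\rho\}$.

*Lower bounds for $\log n\le d$.* Put $k_1=\max\{k,1\}$. Since $Ad^\gamma\ge1$, replacing $k$ by $k_1$ does not change the claimed bounds. The minimax risk is nonincreasing in $n$, so the previous case with sample size $\lceil e^d\rceil$ gives $R_n\ge c\min\{1,A\}$. We may therefore assume that $k_1/d$ is below a small constant depending on $m$.

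Let $\lambda=8k_1/d$. Consider any curve with $\lambda_1=1-\lambda$, and let $I$ consist of the indices with at least $4k_1$ entries different from $1$. Chebyshev's inequality gives
$$\sum_I\|h_i\|^2=P\{\mathrm{Bin}(d,\lambda)\ge4k_1\}\ge1/2.$$
Because $k_1\le\log n$ and $k_1/d$ is small,
$$\log n\le k_1\log(ed/k_1)\le2k_1\log(1/\lambda).$$
Hence $\|h_i\|^2\le\lambda^{4k_1}\le n^{-2}$ on $I$. By Bessel's inequality, $\sum_I(\int h_i)^2\le\max_I\|h_i\|^2\le1/9$. Thus $v\ge1/4$ and $\omega\le1$. It remains to choose a curve of small roughness.

For the periodic classes take
$$\Phi(x)=(\sqrt{1-\lambda},\ \sqrt\lambda\cos2\pi x,\ \sqrt\lambda\sin2\pi x).$$
Here $\beta_a\le C\sqrt\lambda$ for $1\le a\le m$. The expected roughness is at most $C\varepsilon^2k_1$ for $\mathcal F_m^{per}$ and $C\varepsilon^2k_1^2$ for $\mathcal G^{per}$. So (LB) gives the claims for these classes, and hence for $\mathcal G$.

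For $\mathcal F_m$ we use the Butterworth polynomial $p(t)=\prod_\zeta(1-t/\zeta)$. The product is over the $m-1$ roots of $1+\zeta^{2m-2}$ in the upper half-plane. For real $t$,
$$|p(t)|^2=1+t^{2m-2}.$$
Write $b(t)=p(t)/|p(t)|=e^{\mathrm i\varphi(t)}$, and note that $\varphi'(0)=\sum_\zeta\mathrm{Im}\,\zeta>0$. The difference $b-p$ vanishes to order $2m-2$ at zero, and $p^{(m)}=0$. Therefore $|b^{(m)}(t)|\le Ct^{m-2}$ on $[0,1]$.

Identify $\mathbb C$ with $\mathbb R^2$ and take $\Phi(x)=b(\theta x)$, with $0<\theta\le1$. Then
$$\beta_a\le C\theta^a\quad(1\le a<m),\qquad\beta_m\le C\theta^{2m-2}.$$
The smaller eigenvalue of $\int\Phi\Phi^\top$ is
$$\frac12\Big(1-\Big|\int_0^1e^{2\mathrm i\varphi(\theta x)}dx\Big|\Big)\sim\frac{\varphi'(0)^2\theta^2}{12},\qquad\theta\to0.\tag{9}$$
By continuity it equals $\lambda$ for some $\theta$ with $\theta^2\asymp\lambda$. By (6),
$$E|f_\xi|_m^2\le Cd\varepsilon^2\{\lambda^{2m-2}+\lambda^me^{-c/\varepsilon^2}\}.$$
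Since $\lambda\ge1/d$, the second term in braces is at most the first if $\varepsilon^2\le c'/\{1+(m-2)\log d\}$. So (LB) applies when $\varepsilon^2$ is a small constant times the minimum of this quantity and $L^2/(d\lambda^{2m-2})$. This is the claimed bound. ■

### Proof of Corollary 1

For $\log n\le d$, the quantity $k$ increases with $n$, and $\log n\asymp k\log(ed/k)$. Let $\epsilon_0$ be small. By Theorem 2, the inequality $R_n(\mathcal F_2)\le\epsilon^2$ fails for $k\le cL\sqrt d/\epsilon$ and holds for $k\ge CL\sqrt d/\epsilon$. The thresholds for $\mathcal F_2^{per}$ are $c(L/\epsilon)^2$ and $C(L/\epsilon)^2$. All four lie between $2$ and $Cd^{3/4}$, where $\log(ed/k)\asymp\log d$. ■

### Proof of Theorem 3

Let $\delta>0$ be small. We let $\delta\to0$ at the end of each part. Write $Q(\Phi)=\int|\Phi^{(m)}|^2$.

The nonzero $\lambda_i$ are the nonzero eigenvalues of the operator $\sum_i\Phi_i\otimes\Phi_i$ on $L^2(0,1)$. For a mixture $(\sqrt t\,\Phi,\sqrt{1-t}\,\Psi)$, this operator, the function $|\Phi|^2$ and the energy $Q$ are affine in $t$. The entropy is concave in $t$, by concavity of the von Neumann entropy. Thus $\mathcal E_m$ is convex. The trigonometric curves above show that it is finite, so it is continuous on $(0,\infty)$.

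*Lower bounds.* For the curves chosen below, take $\varepsilon^2=(1-\delta)L^2/\{dQ(\Phi)\}$ and $I=\{i:\|h_i\|^2\le1/n\}$.

In (i), fix a curve in the unit sphere with $H(\Phi)>\alpha$ and $Q(\Phi)\le\mathcal E_m(\alpha)+\delta$. A polynomial curve in the sphere is constant, so $Q(\Phi)>0$. The numbers $\|h_i\|^2=\prod_j\lambda_{i_j}$ form a product probability distribution. The law of large numbers gives $\sum_I\|h_i\|^2\to1$.

In (ii), take $\Phi(x)=(\cos\theta x,\sin\theta x)$ with smaller eigenvalue $\lambda=(1+2\delta)k/d$. As in (9), $\theta^2\sim12\lambda$, so $Q(\Phi)=\theta^4\sim144\lambda^2$. Since $k\log(1/\lambda)\sim\log n$, eventually $\lambda^{(1+\delta)k}\le1/n$. Hence
$$\sum_I\|h_i\|^2\ge P\{\mathrm{Bin}(d,\lambda)\ge(1+\delta)k\}\to1.$$

In both cases $\varepsilon\to0$, $\omega\le\varepsilon^2\to0$ and $v\to1$. Also $E\Delta^2\to0$ in (6). The covariance operator of $\partial_j^mG$ is a tensor product. So the variance of $\|\partial_j^mG\|^2$ is at most
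$$2Q(\Phi)^2\Big(\sum_i\lambda_i^2\Big)^{d-1}=o\big(Q(\Phi)^2\big).$$
It follows that $\varepsilon^2|G|_m^2\to(1-\delta)L^2$ in probability, and $P(f_\xi\notin\mathcal F_m)\to0$. Lemma 4 gives $R_n\ge(1-o(1))\varepsilon^2$, which proves both lower bounds. In (i), comparison with Theorem 2 also shows that $\mathcal E_m(\alpha)>0$.

*An upper bound from a potential.* Let $V\ge0$ be bounded. Suppose that
$$|g|_m^2+\int Vg^2\ge\Lambda\|g\|^2\tag{10}$$
for some $\Lambda>0$ and all $g$ orthogonal to a space of dimension $D$. By the min–max principle, the spectral subspace of this closed form below $\Lambda$ has dimension at most $D$. The projection estimator on that subspace gives
$$R_n(\mathcal F_m)\le\frac{L^2+M^2\int V}{\Lambda}+\frac{MD}n.\tag{11}$$
If $q$ is a fixed bounded function with $\int_0^1q=0$ and $S(x)=\sum_jq(x_j)$, then
$$\int(S-t)_+\le t^{-3}\int S^4=O(d^2/t^3),\qquad t>0.\tag{12}$$

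*Upper bound in (ii).* Put $K=\lceil(1-\delta)k\rceil$ and $\theta^2=12K/d\to0$. Fix a smooth $\chi$ with compact support in $(0,1)$, $0\le\chi\le1$ and $\int\chi>1-\delta$. Expanding $\|u''+\theta^2\chi u\|^2\ge0$ and integrating by parts gives
$$\|u''\|^2+\theta^2\int\chi''u^2\ge2\theta^2\int\chi(u')^2-\theta^4\|u\|^2.$$
We have $e_1'=\sqrt{12}$, and $\|(u-u_0-u_1e_1)'\|\le C\|u''\|$ by Poincaré's inequality. Together with (4), this gives
$$\int\chi(u')^2\ge12(1-\delta)\sum_iiu_i^2-C_\delta\|u''\|^2.$$
Apply these inequalities in each direction, with $q=\chi''$. For $g$ with $\Pi_Kg=0$ we obtain
$$(1+2C_\delta\theta^2)|g|_2^2+\theta^2\int Sg^2\ge\{24(1-\delta)\theta^2K-d\theta^4\}\|g\|^2=(12-24\delta)\theta^2K\|g\|^2.$$
Hence (10) holds with
$$V=\theta^2(S-\delta K)_+,\qquad\Lambda=(1-o(1))\,12(12-25\delta)K^2/d,\qquad D=D_K.$$
By (12), $\int V=O(d/k^2)\to0$. Moreover $\log D_K\le(1-\delta+o(1))\log n$, while $d/k^2\ge1/\log n$. So $D_K/n=o(d/k^2)$, and (11) proves (ii).

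*Upper bound in (i).* Write $\mathcal E=\mathcal E_m(\alpha)$. Consider the convex set
$$\mathcal C=\Big\{(|\Phi|^2-1,\,s,\,y):\ \int|\Phi|^2=1,\ s\le H(\Phi),\ y\ge Q(\Phi)\Big\}\subset L^1(0,1)\times\mathbb R^2.$$
We claim that $(0,\alpha,\mathcal E-\delta)$ is not in its closure. Otherwise there are curves $\Phi_l$ with
$$|\Phi_l|^2\to1\text{ in }L^1,\qquad\liminf H(\Phi_l)\ge\alpha,\qquad\limsup Q(\Phi_l)\le\mathcal E-\delta.$$
These curves are bounded in $W^m$, and the Sobolev embedding constants do not depend on their number of coordinates. So $|\Phi_l|^2$ is bounded in $W^m$. It follows that $a_l=1/|\Phi_l|$ tends to $1$ in $C^{m-1}$ and weakly in $W^m$.

Put $\Psi_l=a_l\Phi_l$. By the Leibniz rule, $\Phi_l^{(m)}=\Psi_l^{(m)}-a_l^{(m)}\Psi_l+o(1)$ in $L^2$. Thus
$$Q(\Phi_l)\ge Q(\Psi_l)-2\int a_l^{(m)}\,\Psi_l\cdot\Psi_l^{(m)}+o(1).$$
Differentiating $|\Psi_l|^2=1$ a total of $m$ times expresses $\Psi_l\cdot\Psi_l^{(m)}$ through products of derivatives of order less than $m$. This sequence is therefore bounded in $W^1$ and relatively compact in $L^2$. Since $a_l^{(m)}\to0$ weakly, the integral tends to zero.

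The eigenvalues for $\Psi_l$ differ from those for $\Phi_l$ by uniform factors $1+o(1)$, so $\liminf H(\Psi_l)\ge\alpha$. We also have $\limsup Q(\Psi_l)\le\mathcal E-\delta$. This contradicts the continuity of $\mathcal E_m$ and proves the claim.

We now separate the point from $\mathcal C$ by the Hahn–Banach theorem. The coefficient of $s$ is nonpositive and that of $y$ is nonnegative. The latter is not zero, because $(0,\alpha,y)\in\mathcal C$ for large $y$. So there are $\tau\ge0$ and a bounded $q$, which we may center, such that
$$Q(\Phi)+\int q|\Phi|^2-\tau H(\Phi)\ge\mathcal E-\delta-\tau\alpha\quad\text{whenever }\int|\Phi|^2=1.\tag{13}$$
By density, (13) extends to curves with coordinates in $W^m$.

Let $\mu_i$ and $\phi_i$ be the eigenvalues and orthonormal eigenfunctions of the form $\|u^{(m)}\|^2+\int qu^2$ on $W^m$. Let $D$ be the number of multi-indices with $\sum_j\mu_{i_j}<d(\mathcal E-2\delta)$. If $\tau=0$, then (13) gives $D=0$. If $\tau>0$, apply (13) to $\Phi=(\sqrt{w_i}\,\phi_i)_{i\le p}$, with probabilities $w_i$ proportional to $e^{-\mu_i/\tau}$, and let $p\to\infty$. This gives
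$$\sum_ie^{-\mu_i/\tau}\le e^{\alpha-(\mathcal E-\delta)/\tau},\qquad D\le e^{d(\mathcal E-2\delta)/\tau}\Big(\sum_ie^{-\mu_i/\tau}\Big)^d\le e^{d(\alpha-\delta/\tau)}.$$
In both cases $D/n=o(1/d)$.

Expansion in the products of the $\phi_i$ shows that (10) holds with $V=(S-\delta d)_+$ and $\Lambda=d(\mathcal E-3\delta)$. By (12), $\int V\to0$, and (11) gives the upper bound.

For $\mathcal F_m^{per}$, both bounds follow by the same arguments with periodic curves and periodic Sobolev spaces. ■

### Proof of Theorem 4

All the rates in the upper bounds are at least $c(\log n)^{-2}n^{-2m/(2m+1)}$. If $\log n<M$, the result follows because the loss is at most $M^2$. Let $T=\log n\ge M$, so that truncation does not increase the loss.

Condition on the first $n_1$ observations. There are at most $n$ candidates, since $D_K\ge K$. Let $g_*$ be the one closest to $f$, and let $P'$ be the empirical measure of the remaining observations. By Bernstein's inequality, with probability at least $1-ne^{-t}$, every candidate $g$ satisfies
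$$2\Big\{\int(g-g_*)dP'-\int(g-g_*)f\Big\}\le\tfrac14\|g-g_*\|^2+CTt/n.$$
On this event the definition of $\hat K$ gives $\|\tilde f_{\hat K}-f\|^2\le3\|g_*-f\|^2+CTt/n$. Integrating over $t$ and using (2),
$$E\|\tilde f_{\hat K}-f\|^2\le3\min_{D_K\le n}\{\|f-\Pi_Kf\|^2+3MD_K/n\}+C(\log n)^2/n.$$
The degrees used in the proof of Theorem 2 satisfy $D_K\le n$ whenever the rate is below one, and otherwise we take $K=1$. The last term is at most a constant times each rate. ■

### Proof of Proposition 1

Let $R$ be the maximal risk. Put $J=\lceil9(nL^2)^{1/(2m+d)}\rceil$ and $\varepsilon=\min\{1/2,L(2\pi J)^{-m}\}$. If $R>\varepsilon^2/16$ we are done, so assume the opposite.

View $W_j$ as an integral operator and let $a_j=W_j1$. The bias at the uniform density shows that $a=\prod_j\|a_j\|$ lies in $[7/8,9/8]$. For $l\le J$ and $\phi_l(x)=\sqrt2\cos2\pi lx$, the density $1+\varepsilon\phi_l(x_j)$ belongs to $\mathcal F_m^{per}$. Subtracting the two biases gives
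$$\Big\|W_j\phi_l(x_j)\prod_{i\ne j}a_i(x_i)-\phi_l(x_j)\Big\|\le2\sqrt R/\varepsilon\le1/2.$$
Hence $\|W_j\phi_l\|\ge\|a_j\|/3$. Bessel's inequality then gives $\iint W_j^2\ge(1+J/9)\|a_j\|^2$ for every $j$. The integrated variance at the uniform density is therefore at least
$$a^2\{(1+J/9)^d-1\}/n\ge(J/9)^d/(2n),$$
which proves the result. ■

### Proof of Proposition 3

The Gilbert–Varshamov argument gives a multiplicative subgroup of $\{-1,1\}^d$ with minimum Hamming distance at least $d/4$ and at least $e^{d/8}$ elements. Choose a subgroup $\Gamma$ of it with size $N$, where $\max\{n,4\}\le N\le2n$. Put $y_j=2x_j-1$ and, for $w\in\Gamma$,
$$\pi_w=\frac{\exp(\theta\,w\cdot y)}{\sum_{w'\in\Gamma}\exp(\theta\,w'\cdot y)},\qquad\theta=1024\sqrt{2(\log N)/d}.$$
By symmetry, $\int\pi_w=1/N$. Integration by parts in each $y_j$ gives
$$\theta\int\sum_{w,w'}\pi_w\pi_{w'}\sum_{j:w_j\ne w_j'}(1-y_j^2)=\int\sum_w\pi_w\,w\cdot y\le\int\max_ww\cdot y\le\sqrt{2d\log N}.$$
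On a set of measure at least $3/4$, at most $d/8$ of the $|y_j|$ exceed $31/32$. There the innermost sum is at least $d/256$ whenever $w\ne w'$. Hence $\int(1-\sum_w\pi_w^2)\le1/2$, so that $1/2\le\sum_w\|\pi_w\|^2\le1$.

Apply Lemma 3 with $u_\xi=(\varepsilon/4)\sum_w\pi_w\sin\xi_w$ and $h_w=\pi_w$, where $\varepsilon\le1$. By Jensen's inequality we may take $\omega=n/N\le1$. Moreover,
$$\sum_wE\langle\dot u_w,\pi_w-1/N\rangle=\frac{\varepsilon}{4\sqrt e}\Big(\sum_w\|\pi_w\|^2-\frac1N\Big)\ge\frac{\varepsilon}{16\sqrt e}.$$
The Bayes risk is thus at least $c\varepsilon^2$. Direct differentiation gives $\|\partial_j^2f_\xi\|_\infty\le C\varepsilon\theta^2$. So every $f_\xi$ belongs to $\mathcal H$ when $\varepsilon=c\min\{1,L\sqrt d/\log n\}$. ■
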